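# Neural networks and sparse rational functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many terms does a rational function need in order to approximate a ReLU network, if its degree is unrestricted? On the unit cube, the answer depends on the hyperplanes along which the network bends. If each of them has an equation with two terms, then a bounded number of terms achieves every accuracy $\epsilon$. If one of them has $t+1\ge3$ terms, then $(2-o(1))(\ln(1/\epsilon)/\pi)^{2t}/t!$ terms are necessary, and for a single node this is exact, constant included. Almost every fully connected network with $d\ge2$ inputs is either affine on the cube or needs $\Theta(\ln(1/\epsilon)^{2d})$ terms. The lower bound rests on a new root count: across a typical point of such a hyperplane, a polynomial with $s$ terms and arbitrary degree behaves like a polynomial of degree $(t!\,s)^{1/t}$.

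## 1 Overview

Telgarsky (2017) showed that ReLU networks and rational functions can approximate each other at a cost polylogarithmic in $1/\epsilon$. That work sizes rational functions in two ways. Its conversion into networks and its depth separation both count *terms*. Its conversion out of networks bounds the *degree*.

The two measures can be far apart. The function $x^N/(x^N+2^{-N})$ has three terms and tends to a step as $N$ grows, so lower bounds on degree say nothing about terms. This paper asks how many terms a ReLU network really costs. Huge exponents turn out to remove all dependence on $\epsilon$ for some networks, including every univariate one. For a node with three or more nonzero coefficients, they do not save even a constant factor.

### 1.1 Main results

For $f:[0,1]^d\to\mathbb R$, let $T(f,\epsilon)$ be the least total number of terms in real polynomials $p,q$ satisfying $q>0$ and $|f-p/q|\le\epsilon$ on $[0,1]^d$. Degrees and coefficients are unrestricted. Write $\sigma(y):=\max\{0,y\}$ and $L:=\ln(1/\epsilon)$. Asymptotic statements hold for fixed $f$ as $\epsilon\to0$.

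**Theorem 1.1.** *Let $\ell$ be an affine function which takes both signs on $[0,1]^d$ and has $t+1$ nonzero coefficients, counting the bias.*

1. *If $t=1$, then $T(\sigma(\ell),\epsilon)\le5$ for every $\epsilon>0$.*
2. *If $t\ge2$, then*
$$T(\sigma(\ell),\epsilon)=\frac{2+O(L^{-1/2})}{t!}\left(\frac L\pi\right)^{2t}.$$

The best univariate approximation of $\sigma$ has degree about $(L/\pi)^2$. Part 2 therefore says that substituting $\ell$ into it and expanding (after homogenizing, if the bias is zero) is asymptotically the sparsest possible approximation.

For a general network $f$, call a hyperplane $\{\ell=0\}$ a *crease* if it contains a point of $(0,1)^d$ near which $f$ is an affine function plus a nonzero multiple of $\sigma(\ell)$. The terms of the crease are those of $\ell$. There are finitely many creases, and each has at least two terms.

**Theorem 1.2.** *Let $f:[0,1]^d\to\mathbb R$ be a ReLU network of any depth, with $H$ creases.*

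1. *If every crease has two terms, then $T(f,\epsilon)\le(d+2)\binom{H+d}{d}$ for every $\epsilon>0$.*
2. *If some crease has $t+1\ge3$ terms, then*
$$T(f,\epsilon)\ge\frac{2-O(L^{-1/2})}{t!}\left(\frac L\pi\right)^{2t}.$$
3. *In all cases, $T(f,\epsilon)=O(L^{2d})$.*

Thus $T$ is either bounded or $\Omega(L^4)$. The bounded case covers maxima, medians, and all univariate networks. For the $k$-fold triangle map it gives $3\cdot2^k$ terms at every accuracy, so the lower bound $2^{k-2}$ of Telgarsky (2017, Theorem 1.2) is within a factor 12 of the truth however small $\epsilon$ becomes. With two or more inputs, the other extreme is typical.

**Corollary 1.3.** *Fix a fully connected architecture with $d\ge2$ inputs. For almost every choice of weights and biases, the network $f$ is either affine on $[0,1]^d$ or satisfies $T(f,\epsilon)=\Theta(L^{2d})$.*

In particular, when terms are counted, no bound polynomial in $d$ and $L$ holds for converting networks into rational functions, even for one node.

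### 1.2 Auxiliary results

The univariate lower bound of Telgarsky (2017) uses Descartes' rule of signs, which bounds roots by terms. The following theorem takes its place.

Fix $t\ge2$ and $a\in\mathbb R^t$ with no zero coordinate. A *patch* is a set $\Gamma\subset(0,\infty)^t$ consisting of the points with $a^\top x=1$ whose first $t-1$ coordinates lie in a given compact box with nonempty interior.

**Theorem 1.4.** *For every patch $\Gamma$ there is a constant $C$ with the following property. Let $E$ be a nonzero real polynomial in $t$ variables, of any degree, with $s<\binom{k+t}{t}$ terms. Then for at least three quarters of the points $x\in\Gamma$,*
$$E\big((1+z)x\big)=(1+z)^m\,B(z)\,e^{\omega(z)}\qquad\text{for complex }|z|\le(2s)^{-C}.$$
*Here $m$ is an integer, $B$ is a nonzero real polynomial of degree less than $k$, and $\omega$ is holomorphic, real on the real axis, and bounded by $1$ in modulus. All three may depend on $x$.*

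The condition on $s$ is exactly sharp, since $(a^\top x-1)^k$ has $\binom{k+t}{t}$ terms and gives a $k$-fold root at $z=0$. It is essential for the application that the radius is only polynomially small in $s$ and is independent of the degree.

The bounded case of Theorem 1.2 relies on the inputs being nonnegative. A bend at the origin behaves differently.

**Proposition 1.5.** *The least number of terms in a rational function which is $\epsilon$-close to $\sigma$ on $[-1,1]$ is $\Theta(L^2)$.*

### 1.3 Related work

Boullé, Nakatsukasa and Townsend (2020) showed that rational *networks* of size $\Theta(\ln L)$ approximate the ReLU. Morina and Holler (2025) and Tang and Townsend (2026) treat other norms and activations. These works measure degree or network size. I know of no earlier lower bound growing with $1/\epsilon$ on the number of terms needed for a fixed network. Lower bounds on terms are known for sign representation on finite grids and Boolean cubes (Klivans and Sherstov, 2007; Basu et al., 2008).

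The upper bounds here use familiar devices. High powers serve as switches in rational Müntz approximation (Somorjai, 1976; Bak and Newman, 1978). Combining several of Newman's approximations over a common denominator goes back to Beigel, Reingold and Spielman (1995).

The main contribution is Theorem 1.4 and the lower bounds it yields. Its closest predecessors bound the multiplicity of a nonzero root (Hajós, 1953), the zeros of an exponential sum in a disc (Tijdeman, 1971), and the real roots of a bivariate polynomial on a line (Avendaño, 2009). Each is linear in the number of terms, and a linear count would give only $\Omega(L^2)$ in Section 4. Multivariate rules of signs (Khovanskii, 1991; Bihan, 2026) concern a different quantity, the number of real solutions of a system.

The proof borrows three ideas. The use of a noncharacteristic differential equation comes from Holmgren's uniqueness theorem. The passage from Taylor coefficients to roots is Taylor domination, as in Roytwarf and Yomdin (1997). Discarding terms far from a dominant one is standard in tropical geometry.

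### 1.4 Further notation

A ReLU network is a finite composition of affine maps and coordinatewise applications of $\sigma$. The degree of $p/q$ is the larger of the degrees of $p$ and $q$. For a multi-index $\lambda$, set $|\lambda|:=\sum_i\lambda_i$ and $x^\lambda:=\prod_ix_i^{\lambda_i}$.

Two results from approximation theory are used.

- **(V)** (Vyacheslavov, 1975; see also Stahl, 1993.) The least uniform error in approximating $|y|$ on $[-1,1]$ by real rational functions of degree at most $n$ is $\Theta(e^{-\pi\sqrt n})$.
- **(N)** (Newman, 1964.) For $n\ge5$, the polynomial $N_n(y):=\prod_{i=0}^{n-1}(y+e^{-i/\sqrt n})$ satisfies $|N_n(-y)|\le e^{-\sqrt n}N_n(y)$ on $[e^{-\sqrt n},1]$.

## 2 Approximating ReLU networks with few terms

This section proves the upper bounds in Theorems 1.1 and 1.2.

### 2.1 Switches

A *$\delta$-switch* for an affine function $\ell$ is a pair of polynomials $u^+,u^-$ which satisfy, on the cube,
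$$u^\pm\ge0,\qquad u^++u^->0,\qquad\left|\sigma(\ell)-\frac{\ell\,u^+}{u^++u^-}\right|\le\delta.$$
If $|\ell|\le1$, then by (N) the pair $u^\pm:=N_n(\pm\ell)^2$ is a $\delta$-switch for some $n=O(\ln(1/\delta)^2)$.

If $\ell$ has two terms and vanishes somewhere in $(0,1)^d$, there is a sparser choice. After scaling, $\ell=A-B$, where $A$ and $B$ are single terms with values in $[0,1]$. For an even $N\ge2/\delta$, set
$$u^+:=A^N,\qquad u^-:=B^N+\delta^{N+1}/2.\tag{2.1}$$
Where $\max\{A,B\}\le\delta$, the error is at most $|\ell|\le\delta$. Elsewhere, with $\theta:=\min\{A,B\}/\max\{A,B\}$, it is at most $(1-\theta)\theta^N+\delta/2\le\delta$. The function $\ell u^+/(u^++u^-)$ has at most five terms, which proves part 1 of Theorem 1.1.

### 2.2 Proof of parts 1 and 3 of Theorem 1.2

Switches for the separate creases can be multiplied together. The proof of the next lemma is in Appendix A.

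**Lemma 2.1.** *Let $f$ have creases $\{\ell_i=0\}$, $1\le i\le H$. There are affine functions $f_\kappa$, indexed by $\kappa\in\{+,-\}^H$, and a constant $C_f$ such that any $\delta$-switches $u_i^\pm$ for the $\ell_i$ satisfy*
$$\left|f-\frac{\sum_\kappa f_\kappa\prod_iu_i^{\kappa_i}}{\prod_i(u_i^++u_i^-)}\right|\le C_f\,\delta\qquad\text{on }[0,1]^d.$$

Take $\delta=\epsilon/C_f$. With Newman's switches, the fraction has degree $O(L^2)$ and hence $O(L^{2d})$ terms, which proves part 3.

For part 1, use (2.1) with a common $N$. Each product of switches is a polynomial of degree at most $H$ in $x_1^N,\dots,x_d^N$. The denominator then has at most $\binom{H+d}d$ terms, and the numerator has at most $(d+1)\binom{H+d}d$. ∎

### 2.3 Proof of the upper bound in part 2 of Theorem 1.1

Write $\ell=\sum_{i=0}^da_ix_i$ with $x_0:=1$, and put $S:=\sum_i|a_i|x_i\ge|\ell|$. By (V), there is a rational function $u/v$ of degree at most $n=(L/\pi)^2+O(L)$ which is within $\epsilon/(2\|a\|_1)$ of $\sigma$ on $[-1,1]$, with $v>0$ there. Set
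$$p:=S^{n+1}u(\ell/S),\qquad q:=S^nv(\ell/S).$$
These are forms of degrees $n+1$ and $n$ in $t+1$ of the symbols $x_0,\dots,x_d$. Where $S>0$, their ratio is within $\epsilon/2$ of $\sigma(\ell)$.

Extend $p/q$ by zero where $S=0$. Since $|p/q|=O(S)$ and $q\ge S^n\min_{[-1,1]}v$, the functions $p/(q+\eta)$ converge uniformly to it as $\eta\downarrow0$. Therefore
$$T(\sigma(\ell),\epsilon)\le\binom{n+1+t}t+\binom{n+t}t+1=\frac{2+O(1/L)}{t!}\left(\frac L\pi\right)^{2t}.\qquad∎$$

## 3 Roots of sparse polynomials near a hyperplane

This section proves Theorem 1.4. Throughout, $x$ is uniform on $\Gamma$, and $C$ denotes constants that depend only on $a$ and $\Gamma$ and may change between occurrences. Degree bounds $N$ are at least 2. Write
$$E=\sum_{\lambda\in\Lambda}c_\lambda x^\lambda,\qquad F_x(w):=E(e^wx),\qquad\nu:=(a_1x_1,\dots,a_tx_t),$$
so that $\sum_i\nu_i=1$.

### 3.1 Exact roots

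The number $\binom{k+t}t$ is explained by a simple case, for which no novelty is claimed. It is the dimension of the space of polynomials of degree at most $k$. If $E$ has fewer terms than this, some nonzero polynomial $P$ of degree $k'\le k$ vanishes on $\Lambda$, and hence
$$P(x_1\partial_1,\dots,x_t\partial_t)\,E=0.$$
Suppose $E=\ell^jV$, where $\ell=a^\top x-1$ does not divide $V$ and $j\ge k$. Modulo $\ell^{j-k'+1}$, the left side equals
$$j(j-1)\cdots(j-k'+1)\,P_{\rm top}(\nu)\,\ell^{j-k'}V,$$
where $P_{\rm top}$ is the leading form of $P$. A nonzero form cannot vanish on the whole hyperplane $\sum_i\nu_i=1$, so this is a contradiction. Thus $\ell^k$ does not divide $E$.

In approximation problems the roots only cluster near the hyperplane, at distances no smaller than about $e^{-\pi\sqrt k}$. A perturbation argument that lost a factor $e^{-k}$ in the radius would not see them. The next argument loses only a polynomial factor, by applying the differential equation to a Laplace transform one frequency at a time.

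### 3.2 Polynomials of moderate degree

For an entire function $F=\sum_jb_jw^j$, let $\|F\|_r:=\sum_j|b_j|r^j$. Call $F\ne0$ *$(k,r)$-dominated* if
$$\sum_{j\ge k}|b_j|r^j\le\sum_{j<k}|b_j|r^j.$$
Dividing $r$ by $A\ge1$ divides the ratio of the left side to the right by at least $A$.

**Lemma 3.1.** *If $F$ has real coefficients and is $(k,r)$-dominated, then $F=We^\omega$ on $|w|\le r/(Ck^3)$. Here $W$ is a real polynomial of degree less than $k$ with all roots in $|w|\le r/k$, and $\omega$ is holomorphic and real on the real axis, with $|\omega|\le1/2$.*

Call a polynomial $V$ *$K$-tame at $y$* if $V(y)\neq0$ and $|\partial^\beta V(y)|\le K^{|\beta|}|V(y)|$ for all $\beta$. Taylor's formula then gives $|V(y+h)|\le e^{K\|h\|_1}|V(y)|$ for complex $h$.

**Lemma 3.2.** *Let $y$ be a random point of $\mathbb R^j$ with bounded support and bounded density, and let $\eta\in(0,1)$. Every nonzero complex polynomial of degree at most $N$ is $(N/\eta)^C$-tame at $y$ with probability at least $1-\eta$. Here $C$ depends only on the law of $y$.*

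Both lemmas are proved in Appendix B. The following is the central step.

**Lemma 3.3.** *Let $E\ne0$ have degree at most $N$ and fewer than $\binom{k+t}t$ terms, where $k\le N$. With probability at least $1-1/N$, the function $F_x$ is $(k,N^{-C})$-dominated.*

*Proof.* Choose $P$ as in Section 3.1. The Laplace transform of $F_x$ is
$$G(x,\xi):=\sum_\lambda\frac{c_\lambda x^\lambda}{\xi-|\lambda|}.$$
The plan is to show that $P(\xi\nu)G(x,\xi)$ is close in ratio to a polynomial in $\xi$ along a large circle, and then to count windings.

*Step 1: an identity.* For small $h\in\mathbb C^t$, define
$$\psi(h):=\ln\sum_i\nu_ie^{h_i}=\nu^\top h+O(\|h\|^2),\qquad X(h):=\big(x_ie^{h_i-\psi(h)}\big)_{i\le t}.$$
Then $a^\top X(h)=1$, and
$$e^{\xi\psi(h)}G(X(h),\xi)=\sum_\lambda c_\lambda x^\lambda\,\frac{e^{\lambda^\top h+(\xi-|\lambda|)\psi(h)}}{\xi-|\lambda|}.$$
Apply $P(\partial_h)$ at $h=0$, and call the result $Q(x,\xi)$. On the right, each exponential becomes a polynomial of degree at most $k$ in $\xi-|\lambda|$, with constant term $P(\lambda)=0$. So $Q$ is a polynomial in $\xi$ of degree less than $k$.

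Write the left side as $e^{\xi\nu^\top h}\Phi(h)$, where
$$\Phi(h):=e^{\xi(\psi(h)-\nu^\top h)}G(X(h),\xi)=\sum_\beta\Phi_\beta h^\beta.$$
Leibniz's rule gives
$$Q(x,\xi)=P(\xi\nu)G(x,\xi)+\sum_{\beta\ne0}(\partial^\beta P)(\xi\nu)\,\Phi_\beta.\tag{3.1}$$

*Step 2: the first term usually dominates.* Put $\eta:=10^{-6}N^{-5}$. For a radius $R>N$ to be chosen, draw $\xi$ uniformly from the annulus $R\le|\xi|\le2R$, independently of $x$. There is $K=N^C\ge N$, independent of $R$, such that each of the following holds with probability at least $1-\eta/2$.

- The restriction of $G(\cdot,\xi)$ to the hyperplane, as a polynomial in $x_1,\dots,x_{t-1}$, is $K$-tame at $x$. To see this, fix $\xi$ and apply Lemma 3.2. The restriction is nonzero for all but finitely many $\xi$, because the residues of $G$ are the homogeneous parts of $E$, and a nonzero form does not vanish identically on $\Gamma$.
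- $P(\xi\nu)\ne0$, and $|(\partial^\beta P)(\xi\nu)|\le(K/R)^{|\beta|}|P(\xi\nu)|$ for all $\beta$. To see this, write $\xi=R\tau e^{i\theta}$, fix $\theta$, and apply Lemma 3.2 to $y\mapsto P(Re^{i\theta}y)$ at $y=\tau\nu$. This point has a bounded density in $\mathbb R^t$ which does not depend on $R$.

Take $R:=C_0K^2$ for a large constant $C_0$, and suppose both events hold. On the polydisc $\|h\|_\infty\le R^{-1/2}$, both $|\xi(\psi(h)-\nu^\top h)|$ and $K\|X(h)-x\|_1$ are bounded by a constant independent of $C_0$. Hence $|\Phi|\le C|G(x,\xi)|$ there, and Cauchy's estimates give $|\Phi_\beta|\le CR^{|\beta|/2}|G(x,\xi)|$. By (3.1), the function
$$\Psi(\xi):=\frac{Q(x,\xi)}{P(\xi\nu)G(x,\xi)}-1$$
satisfies, for $C_0$ large enough,
$$|\Psi(\xi)|\le C\sum_{\beta\ne0}(K/\sqrt R)^{|\beta|}\le\tfrac14.\tag{3.2}$$

*Step 3: a whole circle.* By Markov's inequality, with probability at least $1-1/N$ over $x$, the bound (3.2) holds on all but a fraction $N\eta$ of the annulus. Fix such an $x$.

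Clearing the factor $\prod_{j=0}^N(\xi-j)$ writes $\Psi$ as a ratio of polynomials of degree at most $2N$. They have at most $4N$ roots in total, where the numerator is ignored if $\Psi\equiv0$. Choose $R'\in[R,2R]$ at distance at least $R/(10N)$ from both endpoints and from the moduli of all these roots.

Consider a disc of radius $R/(200N^2)$ centered on the circle $|\xi|=R'$. It covers more than a fraction $N\eta$ of the annulus, so it contains a point satisfying (3.2). Unless $\Psi\equiv0$, on this disc $|\Psi'/\Psi|\le80N^2/R$. So $|\Psi|\le e^{0.4}/4<1/2$ at the center, and therefore on the whole circle.

It follows that $Q$ and $P(\xi\nu)G$ wind around zero equally often along the circle. The polynomial $Q$ has nonnegative winding number, and the polynomial $P(\xi\nu)$ has winding number at most $k$. So $G$ has winding number at least $-k$.

*Step 4: Taylor coefficients.* Let $y_j:=F_x^{(j)}(0)$, and set
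$$Y(\zeta):=\sum_jy_j\zeta^j=\sum_\lambda\frac{c_\lambda x^\lambda}{1-|\lambda|\zeta}=\frac{G(x,1/\zeta)}\zeta.$$
The function $Y$ is holomorphic on $|\zeta|\le1/R'$. Inversion reverses orientation, so by Step 3 it has at most $k-1$ zeros there. Thus $Y=ZU$, where $Z$ is a polynomial of degree less than $k$, and $U$ is a product of at most $2N$ factors $(1-\alpha\zeta)^{\pm1}$ with $|\alpha|\le2R$.

Put $D:=8NR$ and $A:=\max_{j<k}|y_j|D^{-j}$. The $j$th Taylor coefficients of $U$ and $1/U$ have modulus at most $(D/2)^j$. Since $Z=Y/U$ has degree less than $k$, its $j$th coefficient has modulus at most $2AD^j$. Then $Y=ZU$ gives $|y_j|\le4AD^j$ for every $j$. For $r:=1/(8D)\ge N^{-C}$,
$$\sum_{j\ge k}\frac{|y_j|r^j}{j!}\le\frac{5A}{8^k\,k!}\le\frac A{8^{k-1}(k-1)!}\le\sum_{j<k}\frac{|y_j|r^j}{j!}.\qquad∎$$

### 3.3 Proof of Theorem 1.4

It remains to remove the dependence on the degree. Two more lemmas are needed, both proved in Appendix B. The first says that $\Gamma$ is curved in logarithmic coordinates. This is the step that fails for a hyperplane with two terms.

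**Lemma 3.4.** *For all $\alpha\in\mathbb R^t\setminus\{0\}$, $c\in\mathbb R$ and $\eta\in(0,1)$,*
$$\Pr\Big[\big|\textstyle\sum_i\alpha_i\ln x_i-c\big|\le\eta\|\alpha\|_1\Big]\le C\sqrt\eta.$$

The second limits cancellation.

**Lemma 3.5.** *Let $E$ have degree at most $N$ and at most $s\le N$ terms, and let $r\in(0,1]$. With probability at least $1-1/N$,*
$$\|F_x\|_r\ge(r/N)^{Cs}\max_\lambda|c_\lambda x^\lambda|.$$

Now let $E$ be as in Theorem 1.4. Decreasing $k$ if necessary, assume $k\le s$. Apply Lemma 3.4 to every pair of terms, with $\eta=(2s)^{-C}$. With probability at least $7/8$, the exponent $\mu=\mu(x)$ of the largest term satisfies
$$|c_\lambda x^\lambda|\le e^{-\eta\|\lambda-\mu\|_1}|c_\mu x^\mu|\qquad\text{for all }\lambda\in\Lambda.\tag{3.3}$$

Let $M:=(2s)^{C_1}$ for a large integer $C_1$, and let $N:=(t+1)M$. For each $\mu\in\Lambda$, the polynomial
$$E_\mu:=\sum_{\|\lambda-\mu\|_1\le M}c_\lambda x^{\lambda-\mu+(M,\dots,M)}$$
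has degree at most $N$ and at most $s$ terms. Let $r=N^{-C}\le1/N$ be the radius from Lemma 3.3. If $N\ge16s$, then with probability at least $7/8$ the conclusions of Lemmas 3.3 and 3.5 hold for every $E_\mu$.

Fix $x$ satisfying this and (3.3); such points make up at least three quarters of $\Gamma$. With $\mu=\mu(x)$ and $m:=|\mu|-tM$, write
$$E(e^wx)=c_\mu x^\mu e^{mw}F(w),\qquad F(w):=\sum_\lambda\frac{c_\lambda x^\lambda}{c_\mu x^\mu}\,e^{(|\lambda|-m)w}.$$
Split $F=F_{\rm near}+F_{\rm far}$ according to whether $\|\lambda-\mu\|_1\le M$. The near part is a constant multiple of $E_\mu(e^wx)$, normalized so that its largest term at $w=0$ is 1. So it is $(k,r)$-dominated, and $\|F_{\rm near}\|_r\ge N^{-Cs}$.

A far term has $\big||\lambda|-m\big|\le(t+1)\|\lambda-\mu\|_1$. If $M\ge2/\eta$, then $(t+1)r\le\eta/2$, and (3.3) gives $\|F_{\rm far}\|_r\le se^{-\eta M/2}$.

None of the constants $C$ depends on $C_1$. Hence $C_1$ can be chosen, independently of $s$, so that $\|F_{\rm far}\|_r\le\|F_{\rm near}\|_r/4$. The coefficients of $F$ with index at least $k$ then contribute at most three times as much to $\|F\|_r$ as the others. So $F$ is $(k,r/3)$-dominated.

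Apply Lemma 3.1 and substitute $w=\ln(1+z)$. For each of the fewer than $k$ roots $w_i$ of $W$, put $z_i:=e^{w_i}-1$. Then $(w-w_i)/(z-z_i)=e^{O(r/k)}$ on the disc in question. Replacing the factors $w-w_i$ by $z-z_i$ therefore changes $\omega$ by $O(r)$, which is at most $1/2$ for $C_1$ large. The resulting factorization holds for $|z|\le(2s)^{-C}$. ∎

## 4 Lower bounds on the number of terms

This section proves part 2 of Theorem 1.2, which also completes Theorem 1.1. The short proofs of Corollary 1.3 and Proposition 1.5 are in Appendix C.

### 4.1 Restriction to a segment

Let $g=p/q$ be $\epsilon$-close to $f$, with $\epsilon$ small. Assume that $g$ has $O(L^{2t})$ terms, since otherwise there is nothing to prove.

Take a point witnessing a crease $\{\ell=0\}$ with $t+1\ge3$ terms. Freeze at this point every variable absent from $\ell$. If $\ell$ has no bias, freeze one further variable. This does not increase the number of terms. It leaves $t$ variables, in which $\ell$ is a nonzero multiple of $a^\top x-1$ with every $a_i\ne0$. The restricted $p$ is nonzero for small $\epsilon$, since the restricted $f$ is.

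Let $\Gamma$ be a small patch around the point. For $x\in\Gamma$ and small real $z$,
$$f\big((1+z)x\big)=\alpha+\beta z+\gamma|z|,$$
where $\alpha,\beta$ are bounded and $\gamma\ne0$ does not depend on $x$.

Let $k_p$ be the least $k$ such that $p$ has fewer than $\binom{k+t}t$ terms, and define $k_q$ likewise. Both are $O(L^2)$. The polynomial $p$ has at least $\binom{k_p-1+t}t\ge k_p^t/t!$ terms, and similarly for $q$. It therefore suffices to prove
$$k:=\min\{k_p,k_q\}\ge(L/\pi)^2-O(L^{3/2}).\tag{4.1}$$

Theorem 1.4 supplies a point $x\in\Gamma$ that is good for both $p$ and $q$. For some $\rho=L^{-C}$,
$$g_x(z):=g\big((1+z)x\big)=b\,(1+z)^m\,\frac{B_p(z)}{B_q(z)}\,e^{\omega(z)}\qquad(|z|\le\rho).$$
Here $b\ne0$, $|\omega|\le2$, and $B_p,B_q$ are real and monic of degrees less than $k_p,k_q$.

### 4.2 Proof of part 2 of Theorem 1.2

Before (V) can be applied, the exponent $m$ must be bounded. Also, to obtain the minimum in (4.1), the numbers of nearby zeros and poles must be shown to nearly agree. Both facts come from averaging $\ln|g_x|$.

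Define
$$J(\delta):=\ln|b|+\sum_{B_p(\zeta)=0}\ln\max\{\delta,|\zeta|\}-\sum_{B_q(\zeta)=0}\ln\max\{\delta,|\zeta|\},$$
counting multiplicity. Let $\delta\in[\sqrt\epsilon,\rho]$. One of the slopes $\beta\pm\gamma$ has modulus at least $|\gamma|$. So some interval $I\subset[-\delta,\delta]$ of length $\delta/3$ has $|f((1+z)x)|\ge|\gamma|\delta/6$ throughout. On $I$, consequently, $\ln|g_x|=O(L)$.

Let $I'\subset I$ be an interval of length at least $\delta/9$. For every $\zeta\in\mathbb C$, the mean of $\ln|z-\zeta|$ over $I'$ is $\ln\max\{\delta,|\zeta|\}+O(1)$, with an absolute constant. There are $O(L^2)$ roots, so
$$J(\delta)+m\cdot\operatorname{mean}_{I'}\ln(1+z)=O(L^2).$$
Taking $\delta=\rho$ and comparing the two outer thirds of $I$ gives $m\rho=O(L^2)$. It follows that $J(\delta)=O(L^2)$ for every $\delta\in[\sqrt\epsilon,\rho]$.

Now fix $\delta:=\rho e^{-\sqrt L}$. Let $n_p(u)$ and $n_q(u)$ count the roots of $B_p$ and $B_q$ of modulus at most $u$. Then
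$$\sqrt L\,\big(n_p(\delta)-k_q\big)\le\int_\delta^\rho\big(n_p(u)-n_q(u)\big)\frac{du}u=J(\rho)-J(\delta)=O(L^2).$$
The same bound holds with $p$ and $q$ exchanged. So $n_p(\delta)$ and $n_q(\delta)$ are both at most $k+O(L^{3/2})$.

On the disc $|z|\le\delta':=\delta/L^3$, the factor $(1+z)^m$ and the factors $(1-z/\zeta)^{\pm1}$ with $|\zeta|>\delta$ have product $e^{o(1)}$. Thus $g_x=g_0e^{\tilde\omega}$ there, where $|\tilde\omega|\le3$ and $g_0$ is a real rational function of degree at most $k+O(L^{3/2})$. On the real diameter of this disc, $g_0=O(1)$ because $g_x=O(1)$.

Replace $e^{\tilde\omega}$ by its Taylor polynomial of degree $\lceil L\rceil$. On $[-\delta'/e,\delta'/e]$ this changes $g_x$ by $O(\epsilon)$. Subtract $\alpha+\beta z$, divide by $\gamma$, and rescale to $[-1,1]$. The result is a rational function of degree at most $k+O(L^{3/2})$ which approximates $|y|$ with error
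$$O(\epsilon/\delta')=e^{-L+O(\sqrt L)}.$$
By (V), $\pi\sqrt{k+O(L^{3/2})}\ge L-O(\sqrt L)$, which is (4.1). ∎

## 5 Open problems

1. Theorem 1.2 determines the order of $T$ when all creases have two terms or some crease has $d+1$ terms, and hence for every network with $d\le2$. What happens in between? For $\sigma(x_1+x_2-1)+\sigma(x_3+x_4-1)$, the bounds are $\Omega(L^4)$ and $O(L^8)$.
2. The constants here depend on the dimension. How does $T$ behave for one node when $d$ and $1/\epsilon$ grow together?
3. Does Theorem 1.4 hold for arbitrary real exponents? The proof uses integrality in Lemmas 3.2, 3.3 and 3.5.

## A Deferred material from Section 2

*Proof of Lemma 2.1.* Off the creases, $f$ is locally affine in the open cube, except possibly on finitely many affine subspaces of codimension at least two. These do not disconnect an open convex set. So $f$ is affine on each open cell cut from the cube by the creases, and on its closure.

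Let $\Omega_\kappa:=\{x\in[0,1]^d:\kappa_i\ell_i(x)\ge0\text{ for all }i\}$. Suppose this set is nonempty. A point of its relative interior lies in the closure of some open cell. Each $\ell_i$ either is nonzero at that point or vanishes on all of $\Omega_\kappa$, so $\Omega_\kappa$ lies in the closure of the same cell. Choose an affine $f_\kappa$ equal to $f$ on $\Omega_\kappa$. If $\Omega_\kappa$ is empty, put $f_\kappa:=0$.

In both cases there is a constant $C$, depending on $f$, such that
$$|f-f_\kappa|\le C\sum_i\sigma(-\kappa_i\ell_i)\qquad\text{on }[0,1]^d.$$
In the empty case, the sum is bounded below by compactness. In the nonempty case, $f-f_\kappa$ is Lipschitz and vanishes on $\Omega_\kappa$. The inequality then follows from Hoffman's (1952) bound: the distance to a nonempty polyhedron is at most a constant times the total violation of its defining inequalities.

At a given point, draw the signs $\kappa_i$ independently with probabilities $u_i^\pm/(u_i^++u_i^-)$. The fraction in the lemma is $\mathbb Ef_\kappa$. Moreover,
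$$\mathbb E\,\sigma(-\kappa_i\ell_i)=\left|\sigma(\ell_i)-\frac{\ell_iu_i^+}{u_i^++u_i^-}\right|\le\delta.$$
So the error is at most $CH\delta$. ∎

## B Deferred material from Section 3

*Proof of Lemma 3.1.* Rescale so that $r=1$ and $\|F\|=1$, where $\|\cdot\|$ denotes $\|\cdot\|_r$. This norm is submultiplicative. The coefficients of index below $k$ contribute at least $1/2$ to $\|F\|$.

Put $\rho:=1/(4k)$. Let $w_1,\dots,w_j$ be any $j\le k$ zeros of $F$ in $|w|\le\rho$, with multiplicity. Write $F=WV$, where $W:=\prod_i(w-w_i)$. Then
$$\|W-w^j\|\le(1+\rho)^k-1<1/3.$$
The identity $F=w^jV+(W-w^j)V$ gives $\|V\|<3/2$. If $j=k$, it also shows that the coefficients of index below $k$ contribute less than $1/2$, a contradiction. So the disc contains fewer than $k$ zeros. Let $W$ collect all of them, so that $W$ is real and $V$ has no zero in the disc.

Some coefficient of $F$ of index below $k$ has modulus at least $1/(2k)$. By Cauchy's estimate, $|F|\ge(\rho/2)^k/(2k)$ at some point of the circle $|w|=\rho/2$, and $|W|\le1$ on that circle. The function $\ln(2/|V|)$ is positive and harmonic on $|w|<\rho$, and it is $O(k^2)$ at this point. By Harnack's inequality, it is $O(k^2)$ at zero.

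Therefore $\omega:=\ln(V/V(0))$ has real part at most $Ck^2$ on $|w|<\rho$. The Borel–Carathéodory inequality gives $|\omega|\le1/2$ on $|w|\le1/(Ck^3)$. Finally, absorb $V(0)$ into $W$. ∎

*Proof of Lemma 3.2.* Call the polynomial $V$. Fix $\beta$ with $\partial^\beta V\not\equiv0$, and fix a coordinate $i$. On almost every line in direction $i$, the polynomial $\partial^\beta V$ has at most $N$ complex roots. At distance at least $N/K$ from all of them, $|\partial_i\partial^\beta V|\le K|\partial^\beta V|$. This excludes length at most $2N^2/K$ from the line, and hence probability $O(N^2/K)$ overall.

There are at most $j(N+1)^j$ pairs $(\beta,i)$. For $K=(N/\eta)^C$, all these inequalities hold together with probability at least $1-\eta$. Chain them, and note that $V(y)\ne0$ almost surely. ∎

*Proof of Lemma 3.4.* Normalize $\|\alpha\|_1=1$. Choose $i$ with $|\alpha_i|\ge1/t$, and any $j\ne i$. The vector $v:=e_i/a_i-e_j/a_j$ is tangent to $\Gamma$. The derivative of $\sum_l\alpha_l\ln x_l$ along $v$ is $A/(\nu_i\nu_j)$, where $A:=\alpha_i\nu_j-\alpha_j\nu_i$.

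The functions $\nu_i$ and $\nu_j$ are linearly independent on $\Gamma$, so $\max_\Gamma|A|\ge1/C$. Since $A$ is affine, either its modulus or its gradient is bounded below on $\Gamma$. In both cases, $\Pr[|A|\le\sqrt\eta]\le C\sqrt\eta$.

A line in direction $v$ meets the rest of $\Gamma$ in at most two intervals. On each, the derivative has modulus at least $\sqrt\eta/C$, so the event in the lemma occupies length at most $C\sqrt\eta$. Integrate over these lines. ∎

*Proof of Lemma 3.5.* Suppose $\phi(h)=\sum_\lambda b_\lambda e^{\lambda^\top h}$ has at most $s$ terms, with distinct integer vectors $\lambda$ whose entries lie in $[0,N]$. Then for every $\mu$ and every $\delta>0$,
$$|b_\mu|\le(N+s/\delta)^s\sup_{\|h\|_\infty\le\delta}|\phi(h)|,\tag{B.1}$$
where $h$ is complex. Indeed, for each $\lambda\ne\mu$ choose $i$ with $\lambda_i\ne\mu_i$, and apply $\partial_i-\lambda_i$. At $h=0$, what remains is $b_\mu$ times a nonzero integer. By Cauchy's estimate, each operator multiplies the supremum by at most $N+s/\delta$ when the polydisc is shrunk by $\delta/s$.

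Let $E^{(j)}$ be a nonzero homogeneous part of $E$, of degree $j$. Let $\tau$ be uniform on $[1,2]$ and independent of $x$. By Lemma 3.2, $E^{(j)}$ is $N^C$-tame at $\tau x$ with probability at least $1-N^{-2}$. In that event, after enlarging $C$ and cancelling $\tau$ by homogeneity,
$$|E^{(j)}(x_1e^{h_1},\dots,x_te^{h_t})|\le e\,|E^{(j)}(x)|\qquad\text{for }\|h\|_\infty\le N^{-C}.$$
With probability at least $1-1/N$, this holds for all of the at most $s$ nonzero parts. Then (B.1) gives $|c_\lambda x^\lambda|\le N^{Cs}|E^{(|\lambda|)}(x)|$ for every $\lambda$.

Applying (B.1) again, now to $F_x(w)=\sum_jE^{(j)}(x)e^{jw}$, gives $|E^{(j)}(x)|\le(N+s/r)^s\|F_x\|_r$. Combine the two bounds. ∎

## C Deferred material from Section 4

*Proof of Corollary 1.3.* Fix a node, and declare each node in the earlier layers active or inactive. The input to the chosen node becomes an affine function of $x$ whose coefficients are polynomials in the parameters.

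If no active path reaches the node, this function is constant in $x$. Otherwise, by full connectivity, an active path reaches it from every input. Distinct paths contribute distinct monomials, and the constant term contains the node's own bias. So all $d+1$ coefficients are nonzero polynomials, and they are nonzero for almost all parameters.

Off the finitely many hyperplanes so obtained, $f$ is locally affine, by induction on layers. Hence, for almost all parameters, every crease has $d+1$ terms. If there is no crease, $f$ is affine on the cube. Otherwise, apply parts 2 and 3 of Theorem 1.2. ∎

*Proof of Proposition 1.5.* The upper bound follows from (V). The lower bound uses the classical argument for the angular distribution of roots of sparse polynomials (compare Hayman, 1972).

For a nonzero polynomial $v$ with $j$ terms, set
$$I_v(\theta):=\int_{\sqrt\epsilon}^1\ln|v(ye^{i\theta})|\,\frac{dy}y.$$
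This is continuous in $\theta$. For all but finitely many $\theta$, the Cauchy–Riemann equations show that $-I_v'(\theta)$ is the change in $\arg v$ along the segment of integration. Multiply $v$ by a unimodular constant so that its real part along the segment is not identically zero. By Descartes' rule, that real part has fewer than $j$ zeros there. So $|I_v'|\le\pi j$, and $|I_v(\pi)-I_v(0)|\le\pi^2j$.

Let $p/q$ have $s$ terms and be $\epsilon$-close to $\sigma$ on $[-1,1]$, with $\epsilon\le1/4$. Put $u(y):=p(y)-yq(y)$, which has at most $s$ terms. For $y\in[\sqrt\epsilon,1]$,
$$|u(y)|\le2\sqrt\epsilon\,|p(y)|,\qquad|p(-y)|\le2\sqrt\epsilon\,|u(-y)|,$$
and both right sides are nonzero. Taking logarithms and integrating gives
$$L\,(L/2-\ln2)\le\big(I_u(\pi)-I_u(0)\big)+\big(I_p(0)-I_p(\pi)\big)\le2\pi^2s.\qquad∎$$
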